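# A Convergence Dichotomy for Belief Propagation in Vector Pairwise Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In power networks, sensor localization and synchronization, neighboring agents observe a difference of their states, possibly after a change of frame. For scalar states, Gaussian belief propagation (BP) solves such problems on every network and at every noise level. We determine exactly when this remains true for vector states. Fix a family of invertible coefficient matrices and a family of covariance shapes. We prove that BP converges on all networks built from them if and only if $XY^{-1}Z+ZY^{-1}X\succeq0$ for any three covariance shapes $X,Y,Z$, transported by products of the coefficient matrices and their inverses. When the condition holds, the belief means converge geometrically to the optimal estimate, even under random packet loss and with a prior at only one agent. When it fails, BP diverges on a network of maximum degree three for every damping factor. In particular, for difference observations, covariances with condition number at most 3 guarantee convergence, and the constant 3 is sharp in every dimension above one.

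## 1. Introduction

Many distributed estimation problems have one observation per communication link, shared by the two agents that the link joins. Line currents in a power grid, clock differences and relative positions are all of this kind [1, 13]. Gaussian BP suits these problems because each agent estimates only its own state and talks only to its neighbors. A designer usually knows which sensors will be used, but not the eventual topology or the quality of each link. The natural question is therefore: *for which types of observations does BP converge on every network?*

For scalar states, all types qualify. This follows from the theory of diagonal dominance, walk-summability and convex decompositions [5–8]. For vector states, Du, Ma, Wu, Kar and Moura [1, 2] showed that the information matrices converge, and that the means converge exactly when a network-wide matrix $Q$ has spectral radius $\rho(Q)<1$. This condition always holds on networks with at most one cycle [2, 4]. On other networks it has to be tested model by model.

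The work closest to ours is that of Du, Kar and Moura [3] and of Marelli, Sui, Fu and Sun [4]. They give sufficient tests that bound one singular value at each agent, once the limiting information matrices are known. Vector forms of walk-summability [10, 11] also give sufficient conditions. None of these results identifies the observation types that are safe on all networks.

In this paper we answer the question for all pairwise models with invertible coefficient matrices. The answer is one inequality between three covariance matrices,

$$XY^{-1}Z+ZY^{-1}X\succeq0 .$$

It involves neither the topology nor the signal-to-noise ratios, and it is both necessary and sufficient (Theorem 4). It has three explicit consequences.

1. If the coefficient matrices are multiples of orthogonal matrices, BP converges whenever all covariances have condition number at most 3. No larger constant works.
2. For planar states, the exact condition is an inequality between determinants.
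3. If the coefficient matrices generate a shear, as in linearized relative pose measurements, then no choice of covariance shapes makes BP converge on all networks.

The sufficiency proof uses a quadratic energy that is conserved along links, in the spirit of passivity arguments for wave digital filters [16]. The energy lost at an agent of any degree splits exactly into losses at agents of degree three, and the sign of each such loss is decided by the inequality above. For necessity, we build a network that returns the output of an amplifying agent to its input after a long delay. Watanabe [12] showed that damping can fail for Gaussian Markov random fields that are not walk-summable. Our examples are linear models in which every factor is log-concave.

Other distributed estimators, such as Jacobi iterations [13] and consensus+innovations [14], converge without a condition of this kind. The obstruction found here thus belongs to BP and not to the estimation problem.

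## 2. Computation Model

Consider a finite connected network with at least two agents, and let $\mathcal N(i)$ be the set of neighbors of agent $i$. Agent $i$ has an unknown state $x_i\in\mathbb R^N$. As in [1], each link carries an observation

$$y_{ij}=A_{ji}x_i+A_{ij}x_j+z_{ij},\tag{1}$$

where $y_{ij}=y_{ji}$, and the noises are independent centered Gaussians with covariances $R_{ij}=R_{ji}\succ0$. Throughout, the coefficient matrices are $N\times N$ and invertible.

An agent has either a *proper* centered Gaussian prior with covariance $W_i\succ0$, in which case $\Lambda_i=W_i^{-1}$, or a *flat* prior, in which case $\Lambda_i=0$. In [1] all priors are proper. We assume only that at least one prior is proper and that every agent with a flat prior has at least two neighbors. (A leaf with a flat prior sends no information and can be removed.)

The optimal estimate $\hat x$ is the unique solution of

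$$\Lambda_i\hat x_i=\sum_{j\in\mathcal N(i)}A_{ji}^Tr_{ij},\qquad r_{ij}=R_{ij}^{-1}(y_{ij}-A_{ji}\hat x_i-A_{ij}\hat x_j).\tag{2}$$

The message that reaches $i$ from the factor on link $\{i,j\}$ has information matrix $J_{j\to i}$ and mean $v_{j\to i}$. Put

$$H_j=\Lambda_j+\sum_{k\in\mathcal N(j)}J_{k\to j},\qquad K_{j\to i}=H_j-J_{i\to j}.$$

BP replaces this message by

$$J^+_{j\to i}=A_{ji}^T\big(R_{ij}+A_{ij}K_{j\to i}^{-1}A_{ij}^T\big)^{-1}A_{ji},\tag{3}$$

$$v^+_{j\to i}=A_{ji}^{-1}\Big(y_{ij}-A_{ij}K_{j\to i}^{-1}\sum_{k\in\mathcal N(j)\setminus i}J_{k\to j}v_{k\to j}\Big).\tag{4}$$

The belief mean at agent $i$ is $\mu_i=H_i^{-1}\sum_jJ_{j\to i}v_{j\to i}$. The initial means are arbitrary. The initial information matrices are arbitrary positive semidefinite matrices if all priors are proper, and arbitrary positive definite (p.d.) matrices otherwise.

*Synchronous BP* updates all messages in every round. Under a *random schedule*, the sets of messages updated in successive rounds are independent and identically distributed, and message $j\to i$ is included with probability $p_{j\to i}>0$. This covers synchronous BP, random packet loss and random sequential updating. *Damped BP* with factor $\delta\in(0,1]$ is synchronous BP with $(1-\delta)v+\delta v^+$ in place of $v^+$.

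The observation types are described by a *dictionary* $(\mathcal A,\mathcal R)$. Here $\mathcal A$ is any set of invertible matrices containing $I$, and $\mathcal R$ is any nonempty set of p.d. matrices. A model is *built from the dictionary* if

- every $A_{ij}$ is a nonzero multiple of a member of $\mathcal A$, and
- every $R_{ij}$ and every proper $W_i$ is a positive multiple of a member of $\mathcal R$.

The network and the multipliers are unrestricted. Priors use the same shapes as the noise because a prior is an observation relative to a known reference. Difference observations correspond to $\mathcal A=\{I\}$.

Let $\Gamma$ be the group generated by $\mathcal A$. The set of *transported shapes* is

$$\mathcal O=\{GRG^T:\ G\in\Gamma,\ R\in\mathcal R\}.$$

## 3. Convergence Analysis

We first study the information matrices and then the means. We prove sufficiency and necessity in turn, and end by making the condition explicit.

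### 3.1. The information matrices

For p.d. matrices write

$$\{X,Y,Z\}=XY^{-1}Z+ZY^{-1}X .$$

Call the triple *compatible* if $\{X,Y,Z\}\succeq0$. Call a set compatible if every triple drawn from it is. The parallel sum [15] of $X$ and $Y$ is $(X^{-1}+Y^{-1})^{-1}$.

**Property 1.** *Compatibility has the following properties.*

P 1.1: It is unchanged by permuting the three matrices, scaling them by positive numbers, inverting all three, or applying a common congruence. A triple with a repeated entry is compatible.

P 1.2: A compatible set stays compatible when the sum or the parallel sum of two of its members is adjoined.

*Proof.* Direct multiplication gives

$$X^{-1}\{X,Y,Z\}X^{-1}=\{X^{-1},Z^{-1},Y^{-1}\}=Y^{-1}\{Y,X,Z\}Y^{-1}.$$

Together with $\{X,Y,Z\}=\{Z,Y,X\}$, this proves invariance under permutation and inversion. Scaling and congruence are immediate, and $\{X,X,Z\}=2Z$.

For P 1.2, it suffices by P 1.1 to consider triples in which the new matrix occurs once, in the first position. The triple product is linear in that position, which handles sums. Inversion turns parallel sums into sums. ∎

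For proper priors and synchronous updates, the convergence statement below is due to [1, 2]. We adapt the usual monotonicity argument to cover flat priors and general schedules.

**Theorem 1.** *If every message is updated infinitely often, the information matrices converge to the unique p.d. fixed point of (3). If the model is built from a dictionary with $\mathcal O$ compatible, then the limits $J_{j\to i}$ and the nonzero $\Lambda_i$ together form a compatible set.*

*Proof.* Let $\mathcal G$ be the map (3), extended by $J^+_{j\to i}=0$ when $K_{j\to i}=0$. It is monotone and is bounded above by $U_{j\to i}=A_{ji}^TR_{ij}^{-1}A_{ji}$. Hence $\mathcal G^k(0)$ increases to a limit $\underline J$, and $\mathcal G^k(U)$ decreases to a limit $\overline J\succeq\underline J$. Each block of $\mathcal G^k(0)$, and so of $\underline J$, is either zero or p.d.

Suppose some blocks of $\underline J$ are zero. If $\underline J_{j\to i}=0$, then $j$ has a flat prior and $\underline J_{k\to j}=0$ for all $k\in\mathcal N(j)\setminus i$. So an agent that sends one zero message receives at least one, and an agent that sends two or more receives one from every neighbor. Thus each agent receives at least as many zero messages as it sends. Summing over agents forces equality at each of them. It follows that every neighbor of a sender of a zero message is also such a sender. By connectivity all priors are flat, a contradiction.

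Therefore $\underline J$ and $\overline J$ are p.d. fixed points. Let $t\ge1$ be minimal with $\overline J\preceq t\underline J$. If $t>1$, then $\overline K\preceq t\underline K$, and on every link

$$R+A\overline K^{-1}A^T\succ t^{-1}\big(R+A\underline K^{-1}A^T\big).$$

This gives $\overline J\prec t\underline J$, contradicting minimality. So $\overline J=\underline J$.

By induction on $k$, under any of the stated schedules the iterates eventually stay between $\mathcal G^k(0)$ and $\mathcal G^k(U)$. This proves convergence and uniqueness.

Finally, let $\mathcal C$ be the set generated from $\mathcal O$ by positive scaling, sums and parallel sums. It is invariant under congruence by $\Gamma$, and it is compatible by Property 1. By (3) and induction, the inverse of each nonzero block of $\mathcal G^k(0)$ lies in $\mathcal C$. So does each proper $W_i$. Inverting and passing to the limit proves the last claim. ∎

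### 3.2. The mean vectors

Once the information matrices are p.d., define the message errors

$$e_{j\to i}=v_{j\to i}-\hat x_i-J_{j\to i}^{-1}A_{ji}^Tr_{ij}.\tag{5}$$

This amounts to comparing gradients at the optimum, as in [9]. By (2),

$$\sum_{k\in\mathcal N(j)\setminus i}J_{k\to j}v_{k\to j}=\sum_{k\in\mathcal N(j)\setminus i}J_{k\to j}e_{k\to j}+K_{j\to i}\hat x_j-A_{ij}^Tr_{ij}.$$

Substituting in (4) and using (3) gives $e^+=Qe$, where $Q=FS$ and

$$(Se)_{i\to j}=K_{j\to i}^{-1}\sum_{k\in\mathcal N(j)\setminus i}J_{k\to j}e_{k\to j},\qquad (Fb)_{j\to i}=-A_{ji}^{-1}A_{ij}b_{i\to j}.\tag{6}$$

Similarly,

$$\mu_i-\hat x_i=H_i^{-1}\sum_{j\in\mathcal N(i)}J_{j\to i}e_{j\to i}.\tag{7}$$

These identities are exact even while the information matrices are changing. We write $Q^{(\ell)}$ for the error matrix in round $\ell$. From now on $J,K,H,S,Q$ denote the limiting values. Up to sign and the order of its two factors, $Q$ is the mean update matrix of [1].

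Give the errors the inner product

$$\langle e,e'\rangle=\sum_{j\to i}e_{j\to i}^T\Pi_{j\to i}e'_{j\to i},\qquad \Pi_{j\to i}=\big(J_{j\to i}^{-1}+K_{i\to j}^{-1}\big)^{-1}.\tag{8}$$

By (3),

$$A_{ji}\Pi_{j\to i}^{-1}A_{ji}^T=R_{ij}+A_{ij}K_{j\to i}^{-1}A_{ij}^T+A_{ji}K_{i\to j}^{-1}A_{ji}^T.$$

The right side is symmetric in $i$ and $j$, so $F$ is an isometry. Since $F^2=I$, it is also self-adjoint.

It remains to study $S$, which acts separately at each agent. For p.d. matrices $M_1,\dots,M_d$ with $d\ge2$, put

$$H=\sum_kM_k,\qquad K_k=H-M_k,\qquad \Pi_k=(M_k^{-1}+K_k^{-1})^{-1}=M_kH^{-1}K_k .$$

Their *averaging operator* is

$$(Ta)_k=K_k^{-1}\sum_{l\ne k}M_la_l ,$$

acting on $(\mathbb R^N)^d$ with the inner product $\sum_k a_k^T\Pi_ka'_k$.

**Property 2.** *The averaging operator has the following properties.*

P 2.1: $T$ is self-adjoint and its eigenvalues are at most 1.

P 2.2: For $d=3$, $\|T\|\le1$ if and only if $M_1,M_2,M_3$ are compatible.

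P 2.3: For every $d$, if the $M_k$ form a compatible set, then $\|T\|\le1$.

P 2.4: Suppose in addition that $M_1+\dots+M_{d-1}\preceq sM_d$. Let $T'$ be obtained from $T$ by setting $a_d=0$ and discarding output $d$. Then $\|T'\|\le s/(1+s)$.

*Proof of P 2.1.* We have $\langle a',Ta\rangle=\sum_{k\ne l}a_k'^TM_kH^{-1}M_la_l$, which is symmetric in $a$ and $a'$. Put $g_k=M_ka_k$, $\bar g=\sum_k g_k$ and

$$\alpha=\sum_k g_k^TM_k^{-1}g_k,\qquad\beta=\bar g^TH^{-1}\bar g,\qquad\gamma=\sum_k g_k^TH^{-1}g_k .$$

Then $\|a\|^2=\alpha-\gamma$ and $\langle a,Ta\rangle=\beta-\gamma$. The Cauchy–Schwarz inequality gives $\beta\le\alpha$, which proves the claim. Consequently $\|T\|\le1$ if and only if the form

$$\Phi(a)=\langle a,(I+T)a\rangle=\alpha+\beta-2\gamma\tag{9}$$

is nonnegative.

*Proof of P 2.2.* On the subspace $a_3=0$,

$$\Phi=g_1^TM_1^{-1}g_1+g_2^TM_2^{-1}g_2-(g_1-g_2)^TH^{-1}(g_1-g_2).$$

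This is positive definite, by Cauchy–Schwarz and $H\succ M_1+M_2$. So $\Phi\ge0$ if and only if $\Phi\ge0$ on the $\Phi$-orthogonal complement of this subspace. Since

$$\Pi_k((I+T)a)_k=M_kH^{-1}\sum_{l\ne k}M_l(a_k+a_l),$$

the complement is parametrized by $w=a_1+a_2\in\mathbb R^N$ through

$$a_1+a_3=-M_3^{-1}M_2w,\qquad a_2+a_3=-M_3^{-1}M_1w .$$

On it $2a_3=-M_3^{-1}Hw$, and therefore

$$\Phi=a_3^TM_3H^{-1}\big[M_1(a_1+a_3)+M_2(a_2+a_3)\big]=\tfrac12\,w^T\{M_1,M_3,M_2\}\,w .$$

The claim follows from P 1.1.

*Proof of P 2.3.* Put $c=H^{-1}\bar g$ and $h_k=M_k(a_k-c)$. Then

$$\sum_kh_k=0,\qquad a_k=c+M_k^{-1}h_k,\qquad (Ta)_k=c-K_k^{-1}h_k .$$

In particular $\Pi_k(a-Ta)_k=h_k$. Hence

$$\|a\|^2-\|Ta\|^2=\sum_kh_k^T(a+Ta)_k=\sum_kh_k^T\big(M_k^{-1}-K_k^{-1}\big)h_k .$$

Denote the last sum by $D(M_1,\dots,M_d;h_1,\dots,h_d)$. Every tuple $h$ with zero sum arises in this way, from $a_k=M_k^{-1}h_k$. So $\|T\|\le1$ is equivalent to $D\ge0$ on such tuples.

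For $d=2$ we have $D=0$, and the case $d=3$ is P 2.2. For $d\ge4$,

$$\begin{aligned}D(M_1,\dots,M_d;h)={}&D(M_1,\,M_2,\,M_3+\dots+M_d;\ h_1,\,h_2,\,-h_1-h_2)\\&+D(M_1+M_2,\,M_3,\dots,M_d;\ h_1+h_2,\,h_3,\dots,h_d),\end{aligned}$$

because the two terms containing $h_1+h_2$ cancel. Both lists of matrices are compatible by P 1.2. Induction on $d$ finishes the proof.

*Proof of P 2.4.* Fix $a$ with $a_d=0$, and let $\alpha,\beta,\gamma,\bar g,\Phi$ refer to it. Put $B=H-M_d$ and

$$E=B^{-1}-H^{-1}=B^{-1}M_dH^{-1}\succeq s^{-1}H^{-1}.$$

We apply P 2.3, in the form (9), twice.

First, replace $g_d=0$ by $g_d=-M_dB^{-1}\bar g$. This changes the form by

$$g_d^T(M_d^{-1}-H^{-1})g_d+2g_d^TH^{-1}\bar g=-\bar g^TE\bar g .$$

So $\Phi\ge\bar g^TE\bar g$.

Second, use only the list $M_1,\dots,M_{d-1}$, which replaces $H$ by $B$ in (9). (For $d=2$ the resulting expression is identically zero.) This gives

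$$\Phi\ge2\sum_kg_k^TEg_k-\bar g^TE\bar g .$$

Averaging the two bounds yields $\Phi\ge\gamma/s\ge-\langle a,Ta\rangle/s$. Equivalently, $\langle a,Ta\rangle\ge-\frac{s}{1+s}\|a\|^2$.

In the other direction, $\beta\le\frac s{1+s}\bar g^TB^{-1}\bar g\le\frac s{1+s}\alpha$, so $\beta-\gamma\le\frac s{1+s}(\alpha-\gamma)$. As $T'$ is self-adjoint, the claim follows. ∎

At an agent with a flat prior, $S$ is the averaging operator of the incoming information matrices. At an agent $j$ with a proper prior, it is the operator $T'$ with $M_d=\Lambda_j$. In both cases the inner product agrees with (8). This leads to the following result.

**Theorem 2.** *Suppose $\mathcal O$ is compatible. For every model built from the dictionary, all data, every initialization and every random schedule, the belief means converge almost surely to $\hat x$ at a geometric rate. Moreover $\rho(Q)<1$. If $\sum_jA_{ji}^TR_{ij}^{-1}A_{ji}\preceq s\Lambda_i$ at every agent, then*

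$$\rho(Q)\le\frac{s}{1+s}.$$

*Proof.* The last claim follows from Theorem 1, P 2.4, the bound $J\preceq U$ and the fact that $F$ is an isometry.

In general, we perturb the weights in (8) to make $Q$ a strict contraction. Root a spanning tree at an agent with a proper prior. For an agent $j$ with parent $i$, multiply $\Pi_{i\to j}$ by $1+\epsilon_j$ and $\Pi_{j\to i}$ by $1-\epsilon_j$, where $0<\epsilon_j<1$. Call the resulting norm $\|\cdot\|_*$. Then $\|e\|_*^2-\|Qe\|_*^2$ is a sum of quadratic forms, one for each agent, each in the errors entering that agent.

If the parameters of the children of $j$ are set to zero, the form at $j$ is

$$D_j+\epsilon_j\big(|e_{i\to j}|^2+|(Se)_{i\to j}|^2\big).\tag{10}$$

Here $|\cdot|$ is the norm given by $\Pi_{i\to j}$, and $D_j\ge0$ is the loss of squared norm under $S$ at $j$. The second term is absent at the root.

The form (10) is positive definite. If the prior at $j$ is proper, $D_j$ is already positive definite by P 2.4. Suppose the prior is flat and (10) vanishes. Then the input and output on the parent link are zero, and $S$ preserves the norm of the other inputs. By P 2.4 with $M_d=J_{i\to j}$ and $s$ large enough, those inputs are zero.

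Choose the $\epsilon_j$ from the root downward, each small enough to keep the form at its parent positive definite. Then $\|Q\|_*<\theta$ for some $\theta<1$.

Now let $V_\ell=\sum p_{j\to i}^{-1}\|e^{(\ell)}_{j\to i}\|_*^2$. A message that is not updated keeps its error. So, conditionally on the past,

$$\mathbb E[V_{\ell+1}]-V_\ell=\|Q^{(\ell)}e^{(\ell)}\|_*^2-\|e^{(\ell)}\|_*^2 .$$

Fix $\ell_0$. Let $\Omega_\ell$ be the event that, in all rounds $t$ from $\ell_0$ to $\ell$, the information matrices are p.d. and $\|Q^{(t)}\|_*\le\theta$. Put $\eta=1-(1-\theta^2)\min p_{j\to i}<1$. Then $\eta^{-\ell}V_\ell\mathbf 1_{\Omega_\ell}$ is a nonnegative supermartingale, so it is almost surely bounded. By Theorem 1, almost every outcome lies in all the $\Omega_\ell$ for some $\ell_0$. Thus $V_\ell=O(\eta^\ell)$ almost surely, and (7) completes the proof. ∎

### 3.3. Necessity of the condition

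By P 2.2, an incompatible triple amplifies some error at a single agent. We now turn this into instability of a whole network.

**Theorem 3.** *Suppose $\mathcal O$ is not compatible. Then some model built from the dictionary, with proper priors and maximum degree three, has an eigenvalue $\lambda$ of $Q$ with $\operatorname{Re}\lambda>1$. Start BP on this model from the limiting information matrices and any fixed means. For almost all data, the belief means are unbounded for every damping factor $\delta\in(0,1]$.*

*Proof.* Let $Z_a=G_aR_aG_a^T$, $a=1,2,3$, be an incompatible triple in $\mathcal O$. Write $G_a=G_{a,1}\cdots G_{a,m}$, where each factor or its inverse lies in $\mathcal A$. Since $I\in\mathcal A$, the same $m$ can be used for all $a$.

*Step 1: the network.* Take a complete binary tree with $n\ge4$ leaves. Replace the edge at each leaf by a path of $L>m$ links, called a *leg*. Take three copies $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of this tree and identify corresponding leaves. We call the $n$ identified agents *junctions*. All degrees are at most three.

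Number the agents on a leg of $\mathcal T_a$ as $0,\dots,L$, starting at the junction. For $k\le m$, the $k$th link observes $x_{k-1}-G_{a,k}x_k$ or $G_{a,k}^{-1}x_{k-1}-x_k$, whichever the dictionary allows. All other links observe differences. Link $m+1$ is *special* and has noise covariance $R_a$. Every other link has noise covariance $\varepsilon R_1$, and every prior covariance is $\varepsilon^{-1}R_1$.

Replace $x_k$ by $G_{a,1}\cdots G_{a,k}x_k$ for $k\le m$, and multiply the remaining states in $\mathcal T_a$ by $G_a$. The junction states do not change. After multiplication by an invertible matrix, each observation becomes a difference. These changes transform $Q$ by a similarity. The special links now have noise covariance $Z_a$. The other noise covariances and all prior information matrices are $O(\varepsilon)$.

*Step 2: the limit $\varepsilon\to0$.* Fix $n$ and $L$. Let $c=\max_a\|Z_a\|$, and let $z$ be the largest norm of the covariance $J^{-1}$ of a message entering a junction.

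A message that has traveled from a junction to the other end of its leg has covariance at most $(z+c+O(\varepsilon))I$. Priors only decrease covariances. For $\xi\geq0$, the parallel sum of $(z+c)/k_1+\xi$ and $(z+c)/k_2+\xi$ is at most $(z+c)/(k_1+k_2)+\xi$. Following the messages through the tree therefore gives

$$z\le c+\frac{z+c}{n-1}+O(\varepsilon),$$

with the constant in $O(\varepsilon)$ independent of $z$. Hence $z\le2c+O(\varepsilon)$, and all message covariances stay bounded.

The information matrices stay bounded too. Indeed, those on special links are at most $Z_a^{-1}$, and deleting these links leaves a forest. So along a sequence $\varepsilon\to0$ they converge to p.d. matrices that solve (3) with $\varepsilon=0$, and $Q$ converges to a matrix $Q_0$.

By symmetry and the uniqueness in Theorem 1, all legs of $\mathcal T_a$ carry the same information matrices. Let $M_a$ be the limiting matrix that enters a junction from $\mathcal T_a$. Then

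$$M_a^{-1}=Z_a+\frac1{n-1}\Big(Z_a+\Big(\sum_{b\ne a}M_b\Big)^{-1}\Big),\qquad\|M_a^{-1}-Z_a\|\le\frac{3c}{n-1}.$$

By P 1.1, P 2.1 and P 2.2, the averaging operator of $Z_1^{-1},Z_2^{-1},Z_3^{-1}$ has an eigenvalue below $-1$. Fix $n$ large. Then, whatever $L$ is, the averaging operator $T$ of $M_1,M_2,M_3$ has an eigenvalue $-\sigma$, with $\sigma$ in a fixed compact subset of $(1,\infty)$.

*Step 3: the eigenvalue.* Under $Q_0$, agents inside a leg pass errors on unchanged. In the binary part of $\mathcal T_a$, the information matrix of a message is the number of legs behind it times one fixed matrix. So the error entering a junction from $\mathcal T_a$ is the arithmetic mean of the errors sent into $\mathcal T_a$ by the other $n-1$ junctions, each delayed by its distance.

These distances are $2L+\tau_k$, $k=1,\dots,n-1$, with $\tau_k$ independent of $L$. Place the eigenvector of $T$ for $-\sigma$ at every junction. This shows that each nonzero solution of

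$$\lambda^{2L}=-\frac{\sigma}{n-1}\sum_{k}\lambda^{-\tau_k}$$

is an eigenvalue of $Q_0$.

Put $\lambda=\exp(\omega/2L)$, and let $L\to\infty$ along a sequence on which $\sigma\to\sigma_*>1$. The difference of the two sides converges locally uniformly to $\exp(\omega)+\sigma_*$. By Hurwitz's theorem there are solutions $\omega\to\log\sigma_*+\mathrm i\pi$. For them,

$$\operatorname{Re}\lambda=1+\frac{\log\sigma_*+o(1)}{2L}>1 .$$

Fix such an $L$, and then a small enough $\varepsilon>0$ from the sequence in Step 2. By continuity, $Q$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$.

*Step 4: the data excite this eigenvalue.* Let $Qw=\lambda w$ with $w\neq0$, and put $\phi(v)=\langle Fw,v\rangle$, with (8) extended bilinearly. Since $F$ and $S$ are self-adjoint and $Sw=\lambda Fw$, we have $\phi(Qv)=\lambda\phi(v)$.

Update (4) reads $v^+=Qv+b$, with $b_{j\to i}=A_{ji}^{-1}y_{ij}$. As $y$ varies, $b$ ranges over the whole $(-1)$-eigenspace of $F$. If $\phi$ vanished on that eigenspace, then $Fw=w$ and $Sw=\lambda w$, contradicting P 2.1.

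Let $v^*$ be the vector of means with zero error (5). It satisfies $v^*=Qv^*+b$, so $\phi(v^*)=\phi(b)/(1-\lambda)$ is a nonzero linear function of $y$. Hence $\phi(e^{(0)})\ne0$ for almost all $y$. Each damped round multiplies $\phi(e)$ by $1-\delta+\delta\lambda$, whose modulus exceeds 1.

*Step 5: the beliefs diverge.* By (6) and (7), $Qe$ is the sum of a linear function of $\mu-\hat x$ and of $Q'e$, where

$$(Q'e)_{j\to i}=A_{ji}^{-1}A_{ij}K_{j\to i}^{-1}J_{i\to j}e_{i\to j}.$$

In the variables $\zeta_{j\to i}=A_{ji}^{-T}J_{j\to i}e_{j\to i}$, the map $Q'$ is

$$\zeta^+_{j\to i}=(R_{ij}+C)^{-1}C\,\zeta_{i\to j},\qquad C=A_{ij}K_{j\to i}^{-1}A_{ij}^T .$$

This is a strict contraction for the squared norm $\sum\zeta_{j\to i}^TR_{ij}\zeta_{j\to i}$, and so is $(1-\delta)I+\delta Q'$. Bounded beliefs would therefore give bounded errors, contradicting Step 4. ∎

Theorems 2 and 3 together give the main result.

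**Theorem 4.** *For any dictionary $(\mathcal A,\mathcal R)$, the following statements are equivalent. Statements (ii)–(iv) refer to models built from the dictionary, with all data and all initializations.*

(i) *$XY^{-1}Z+ZY^{-1}X\succeq0$ for all $X,Y,Z\in\mathcal O$.*

(ii) *Synchronous BP converges to the optimal estimate on every model.*

(iii) *Under every random schedule, BP converges almost surely and geometrically to the optimal estimate on every model.*

(iv) *For every model with proper priors and maximum degree at most three, some damping factor keeps the belief means bounded.*

*Proof.* Theorem 2 gives (i)⇒(iii). The implications (iii)⇒(ii)⇒(iv) are immediate. Theorem 3 gives (iv)⇒(i). ∎

### 3.4. Explicit forms of the condition

**Corollary 1 (planar states).** *Let $N=2$. Let $\Delta$ be the determinant of the $3\times3$ matrix with rows $(X_{11},X_{12},X_{22})$, $(Y_{11},Y_{12},Y_{22})$ and $(Z_{11},Z_{12},Z_{22})$. BP converges on all models built from the dictionary if and only if*

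$$\Delta^2\le4\det X\,\det Y\,\det Z\qquad\text{for all }X,Y,Z\in\mathcal O .\tag{11}$$

*Proof.* Put $P=XY^{-1}Z$. Since $(\det Y)P=X\operatorname{adj}(Y)Z$, the quantity $(\det Y)(P_{12}-P_{21})$ is trilinear in $X,Y,Z$. It vanishes when two arguments coincide. Evaluation on a basis shows that it equals $-\Delta$. Therefore

$$\det(P+P^T)=4\det P-(P_{12}-P_{21})^2=\frac{4\det X\det Y\det Z-\Delta^2}{(\det Y)^2}.$$

Also $\operatorname{tr}(Y^{-1}P)>0$, so $P+P^T$ has a positive eigenvalue. Hence it is positive semidefinite exactly when (11) holds. ∎

**Corollary 2 (the threshold 3).** *Suppose all coefficient matrices are multiples of orthogonal matrices, and all noise and prior covariances have condition number at most 3. Then BP converges on every network, at all noise levels. For every $N\ge2$ and $\kappa>3$, there is a model with difference observations and condition numbers at most $\kappa$ on which BP diverges for every damping factor.*

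*Proof.* We use the angle bound for products of positive operators [17]. If $I\preceq X\preceq3I$, then $X^2+3I\preceq4X$. So

$$4u^TXu\ge|Xu|^2+3|u|^2\ge2\sqrt3\,|u|\,|Xu| .$$

Thus a p.d. matrix with condition number at most 3 turns every vector by at most $30^\circ$. All members of $\mathcal O$ and their inverses have this property. The product $XY^{-1}Z$ therefore turns vectors by at most $90^\circ$, which is compatibility.

For sharpness, put $t=(\kappa-1)/(\kappa+1)$ and take the three shapes

$$I+t\begin{pmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{pmatrix},\qquad\psi=0,\ \tfrac{2\pi}3,\ \tfrac{4\pi}3 .$$

Each has condition number $\kappa$. Condition (11) becomes $27t^4\le4(1-t^2)^3$. This holds exactly when $t\le1/2$, that is, when $\kappa\le3$. For $N>2$, append an identity block. Now apply Theorem 3. ∎

Corollary 2 covers relative positions measured in rotated frames. It also covers complex phasor observations with noncircular noise, since a nonzero complex number acts on $\mathbb R^2$ as a scaled rotation.

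**Example.** Divergence can occur on a small network from the usual zero initialization. Join each of three hubs $a$ to each of four other agents $i$, with $y_{ia}=x_i-x_a+z_{ia}$ and all prior covariances equal to $I_2$. Let $u_1,u_2,u_3$ be unit vectors with sum zero. On the links at hub $a$, let the noise variance be $1/\kappa$ along $u_a$ and 1 across it. Take $\kappa=100$.

Starting from zero, the information matrices on these links remain diagonal in the corresponding frames. Let $m$ and $m'$ be the entries of $J_{a\to i}$ along and across $u_a$. Let $p$ and $k$ be the entries of $J_{i\to a}$ and $K_{i\to a}$ along $u_a$. In the limit,

$$k=1+\frac m2+\frac{3m'}2,\qquad\frac1p=0.01+\frac1k,\qquad\frac1m=0.01+\frac1{1+3p},\qquad m'\le1 .$$

Hence $1/m\le0.01+(0.01+2/m)/3$. This gives $m\ge25$, $m/k\ge5/3$ and $p>11$.

By (6), every two rounds multiply $\sum_{a,i}u_a^Te_{a\to i}$ by a nonzero factor that tends to

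$$-\frac mk\cdot\frac{3p}{1+3p}<-1.6 .$$

For the data $y_{ia}=u_a$, one finds $e^{(1)}_{a\to i}=\frac{300}{401}u_a$. So the sum starts at a nonzero value for almost all data, and by (7) the beliefs at the hubs diverge.

The same network shows that Corollary 2 goes beyond walk-sum bounds based on block norms. Let $\Theta$ be the joint information matrix. As the priors become flat, the matrix with off-diagonal entries $\|\Theta_{ii}^{-1/2}\Theta_{ij}\Theta_{jj}^{-1/2}\|$ and zero diagonal has spectral radius tending to $\sqrt{2\kappa/(\kappa+1)}$. This exceeds 1 for every $\kappa>1$, although BP converges for $\kappa\le3$.

Finally, we determine which coefficient matrices admit any safe covariance shapes. Call $\Gamma$ *block conformal* if, for some inner product and some orthogonal decomposition $\mathbb R^N=\bigoplus_kV_k$, each $G\in\Gamma$ permutes the $V_k$ and acts on each as a multiple of an isometry.

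**Corollary 3 (coefficient matrices).** *Given $\mathcal A$, there is an $\mathcal R$ for which BP converges on all models built from $(\mathcal A,\mathcal R)$ if and only if $\Gamma$ is block conformal. In particular, no such $\mathcal R$ exists if some element of $\Gamma$ is not diagonalizable over $\mathbb C$.*

*Proof.* If $\Gamma$ is block conformal, use adapted orthonormal coordinates and take $\mathcal R=\{I\}$. Then $\mathcal O$ consists of diagonal matrices and is compatible.

Conversely, let $\mathcal O$ be compatible, and choose coordinates with $I\in\mathcal R$. The real algebra $\mathfrak B$ generated by $\mathcal O$ is closed under transposition. So $\mathbb R^N$ is the orthogonal sum of its isotypic components $V_k$. The algebra is also generated by the quotients $XY^{-1}$ with $X,Y\in\mathcal O$, and

$$GXY^{-1}G^{-1}=(GXG^T)(GYG^T)^{-1}.$$

Hence $\Gamma$ normalizes $\mathfrak B$ and permutes the $V_k$.

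On an irreducible subspace, the members of $\mathcal O$ have bounded condition numbers. Otherwise, normalized restrictions would converge along a sequence to a singular nonzero $E\succeq0$. Compatibility would give $EX+XE\succeq0$ for every restricted $X\in\mathcal O$. For $u\in\ker E$ this quadratic form vanishes, so $EXu=0$. Then $\ker E$ would be a proper nonzero invariant subspace, a contradiction.

The same bound holds on each $V_k$, which is a sum of isomorphic irreducible subspaces. Since $GG^T\in\mathcal O$, the nonzero blocks of all $G\in\Gamma$ have uniformly bounded condition numbers. Rescaling every such block to have determinant $\pm1$ maps $\Gamma$ homomorphically onto a bounded group. Averaging over its compact closure gives the required inner product.

For the last claim, some power of any element of a block conformal group preserves each $V_k$ and is diagonalizable. An invertible matrix with a diagonalizable power is itself diagonalizable. ∎

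For instance, the shear $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ with $t\ne0$, which carries an offset and a drift through time $t$, is not diagonalizable. Neither is the adjoint matrix of a nonzero pure translation in linearized relative pose measurements. With either matrix in $\mathcal A$, BP diverges on some network even when all noises and priors are isotropic.

## 4. Conclusion

We have classified the families of pairwise linear Gaussian observations with invertible coefficient matrices for which BP converges on every network. The criterion is the positivity of a triple product of transported covariance shapes. It yields geometric convergence under random schedules, while its failure yields divergence at degree three that no damping factor removes. For difference observations, it gives the sharp condition number 3.

The classification concerns all models built from a dictionary, so an individual model from an incompatible dictionary may still converge. Rectangular coefficient matrices and adversarial update schedules are not covered.
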